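\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\W}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Lower bounds for SVD computation of nonnegative\\
bidiagonal products by local refactorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Xue compute the singular values of an $n_0\times n_K$ nonnegative
bidiagonal product, with $S$ nontrivial element pairs and minimum dimension $r$,
in $O(C)$ operations and with relative errors $O(C\mu)$. Here
$C=rS+\max\{n_0^2r,n_K^2r\}$ and $\mu$ is the unit roundoff. We prove limits on
improving both estimates. For the cost we consider local methods, which rewrite
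the product by exact identities among factors acting on at most two adjacent
indices. These factors may be signed, singular or rectangular. For every product
of $K\ge2$ bidiagonal matrices of order $n$ with positive entries on both
diagonals, a local bidiagonalization whose $t$th step changes $s_t$ factors
satisfies $\sum_t s_t^{3/2}\ge(1/54-o(1))\,rS$ as $n\to\infty$. For these
products, $\Theta(rS)$ steps of bounded size are necessary and sufficient. For
the accuracy we construct rank-deficient products on which the algorithm of Huang
and Xue, in round-to-nearest arithmetic of sufficiently high precision, makes a
relative error of at least $C\mu/75$.
\end{abstract}

\section{Introduction}\label{sec1}

Small singular values can be computed to high relative accuracy when a matrix is
kept in a suitable factored form. This is known for a single bidiagonal matrix
\cite{DK} and for totally nonnegative matrices given by their bidiagonal
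decompositions \cite{K05,K07}. Huang and Xue \cite{HX} recently treated the
singular value decomposition (SVD) of any product
\begin{equation}\label{prod}
A=B_1B_2\cdots B_K,\qquad B_k\in\R^{n_{k-1}\times n_k}
\text{ nonnegative bidiagonal}.
\end{equation}
Let $S$ be the number of nontrivial element pairs in the factors, let
$r=\min_k n_k$, and put
\[
C=rS+\max\{n_0^2r,\,n_K^2r\}.
\]
Their algorithm reduces $A$ to bidiagonal form in $O(C)$ operations. It finds the
zero singular values exactly and the others with relative errors $O(C\mu)$
\cite[Theorem 1]{HX}. For long products the term $rS$ dominates. Yet the input
has only $O(S)$ entries, and rounding all of them changes the singular values
relatively by only $O(S\mu)$ \cite{K05}. This paper asks whether the additional
factor $r$ is needed in the two estimates.

For the cost, the answer depends on the operations allowed. Suppose that all
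factors have order $n\le K$, and that matrices of order $n$ are multiplied in
$O(n^\omega)$ operations, $2<\omega<3$. Multiplying the banded partial products
along a binary tree forms $A$ in $O(Kn^{\omega-1})$ operations, and $O(n^3)$ more
bidiagonalize it. The total is $o(rS)$ when $n$ and $K/n$ grow, but the factored
form is lost, and so is the guarantee of relative accuracy.

We study methods that keep a factored form. A \emph{local method} stores the
matrix as a product of \emph{cores}, each acting on at most two adjacent indices,
and repeatedly replaces some cores by others with the same product. It may use
any exact identity and choose it by any computation. The cores may have negative
entries, they may be singular, and they may change the dimension. The
passing-through operations of \cite{HX} and the turnovers of core-chasing
algorithms \cite{core} are of this kind. Our results are as follows.
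\begin{itemize}
\item Let $K\ge2$, and let all $B_k$ have order $n\ge8$ and positive entries on
both diagonals, so that $rS=n^2K$. Every local bidiagonalization whose $t$th step
changes $s_t$ cores satisfies
\[
\sum_t s_t^{3/2}\ \ge\ \frac K6\Big(\Big\lfloor\frac{n-2}3\Big\rfloor^2-1\Big)
\]
(Theorem \ref{main}). Thus $\Omega(rS)$ steps of bounded size are needed on
\emph{every} such input. This order is attained, by the algorithm of \cite{HX}
when $K\ge n$ and by ordinary chasing when $K<n$.
\item The same argument gives lower bounds for local methods that compute the
representation of a long positive product, or that tridiagonalize a product by
similarity. It also bounds their data movement when the transforming cores are
kept (Theorems \ref{short} and \ref{main}, Corollary \ref{io}).
\item The error bound of \cite{HX} has the right order for that algorithm. For
all sufficiently high precisions we give two products on which it returns the
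same output, with a relative error of at least $C\mu/75$ for one of them
(Theorem \ref{err}).
\end{itemize}
The cost bounds concern finite reductions in exact arithmetic. They do not cover
general arithmetic algorithms, cores on distant indices, or iterations that
discard small entries.

The idea of the cost bound is geometric. We insert a coordinate projector at
each position of the product. The resulting matrices are the vertices of a
triangulated surface, and neighbouring vertices differ by a matrix of rank at
most two. A step of size $s$ alters at most $2s$ triangles. After mapping the
surface to $\R^3$ by functions that are Lipschitz with respect to rank, such a
step sweeps a volume of at most $s^{3/2}$. Total nonnegativity then lets us
choose the map so that a volume of order $rS$ has to be swept.

The closest earlier lower bounds that we know concern planar curves and
electrical networks. Chang and Erickson \cite{CE} showed that the flat torus knot
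with $p$ strands and $ap+1$ periods needs at least $a\binom{p+1}3$ homotopy
moves. They deduced an $\Omega(N^{3/2})$ bound for facial electrical reduction of
$N$-vertex plane graphs of treewidth $\Omega(\sqrt N)$. Chang, Cossarini and
Erickson \cite{CCE} obtained a worst-case bound $\Omega(N^2)$ for facial
reduction with two terminals. These results use invariants of a diagram under a
fixed list of moves. Here there is no such list: an identity may hold only for
the numbers at hand, through cancellation or loss of rank. Our invariant is
therefore built from the matrices themselves.

Several ingredients are borrowed. Moves of planar networks are pictured as moves
of a membrane in \cite{FP,LP}. Bounding a filling volume through Lipschitz maps
is a technique of Gromov \cite{Gr}. The Loomis--Whitney inequality \cite{LW} is
the standard tool for communication bounds \cite{ITT,BDHS}, where the arithmetic
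is taken as given; here it bounds the number of steps itself. Finally, we
separate the input from the output by a displacement rank \cite{KKM}.

Section \ref{sec2} defines local methods, and Section \ref{sec3} constructs the
volume. The lower bounds are proved in Section \ref{sec4}. Section \ref{sec5}
gives the example for the error bound. The appendix writes the passing-through
operations as local steps.

We use the following notation, mostly from \cite{HX}. The submatrix of $X$ with
rows $\alpha$ and columns $\beta$ is $X[\alpha|\beta]$, and $I_{n,m}$ is the
$n\times m$ identity. The matrix
$L_{f:s}={\bf bilow}(\{\bar x_i,x_i\}_{i=f}^s)$ is the identity with entries
$(i,i)$ and $(i+1,i)$ changed to $\bar x_i$ and $x_i$ for $f\le i\le s$, the
entry $x_n$ being absent. The matrix
$U_{f:s}={\bf biupp}(\{\bar y_i,y_i\}_{i=f}^s)$ has the transposed pattern. We
write $J_i=I_i\oplus0$ for the projector onto the first $i$ coordinates, with its
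order given by the context, and $a_+=\max\{a,0\}$.

\section{Local methods for bidiagonal products}\label{sec2}

In this section we fix the class of methods and explain why it contains the
reduction of \cite{HX} on nonsingular square factors.

\subsection{Words and steps}

A \emph{core} is a matrix with a specified block structure
\[
E=I_p\oplus X\oplus I_q,\qquad X\in\R^{a\times b},\quad 0\le a,b\le2 .
\]
Empty blocks are allowed, so a core can insert or delete a coordinate. A
\emph{word} is a finite sequence of cores whose product is defined. The
\emph{standard words} of bidiagonal matrices of order $n$ are
\[
L_{1:n}=L_{1:1}L_{2:2}\cdots L_{n:n},\qquad
U_{1:n}=U_{n:n}\cdots U_{2:2}U_{1:1},
\]
where the core with index $n$ has a $1\times1$ block. The standard word of a
product is the concatenation of those of its factors. Two operations on words are
permitted.
\begin{itemize}
\item An \emph{interchange} swaps neighbouring cores with disjoint blocks. For
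$X\in\R^{a\times b}$ and $X'\in\R^{a'\times b'}$ it applies, in either direction,
\[
(I_p\oplus X\oplus I_{t+a'+q})(I_{p+b+t}\oplus X'\oplus I_q)
=(I_{p+a+t}\oplus X'\oplus I_q)(I_p\oplus X\oplus I_{t+b'+q}).
\]
Both cores are regarded as surviving.
\item A \emph{replacement} removes a string of consecutive cores and creates in
its place any string with the same product. Either string may be empty.
\end{itemize}
A \emph{step} is any finite sequence of these operations. Its \emph{size} is the
number of old cores it removes plus the number of new cores present at its end.
In particular, interchanges and temporary cores are free. A \emph{local method}
is a finite sequence of steps. If their sizes are $s_1,s_2,\dots$, its
\emph{weight} is $\sum_ts_t^{3/2}$.

A \emph{local bidiagonalization} of a square product \eqref{prod} starts from its
standard word and ends with a word $\mathcal G\mathcal B\mathcal V$. Here
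$\mathcal G$ and $\mathcal V$ consist of orthogonal cores, and $\mathcal B$ is
the standard word of a bidiagonal matrix. Applying a Givens rotation $G^T$ to two
adjacent rows amounts to creating the string $GG^T$ and leaving $G$ in
$\mathcal G$.

\subsection{The passing-through operations}\label{sec2.2}

For nonsingular nonnegative factors, the two main operations of
\cite[Section 3]{HX} are the following. In both, $U$ has the pairs
$\{\bar y_i,y_i\}$ and the other input factor has the pairs $\{\bar x_i,x_i\}$.
On output, $\bar U$ has the pairs $\{\bar y_i',y_i'\}$ and the other factor has
the pairs $\{\bar x_i',x_i'\}$.
\begin{itemize}
\item $UL=\bar L\bar U$. Start with $z_1=\bar y_1\bar x_1$, and set
$w_i=z_i+x_iy_i$ and
\begin{equation}\label{UL}
\bar x_i'=1,\quad \bar y_i'=w_i,\quad x_i'=\frac{\bar y_{i+1}x_i}{w_i},\quad
y_i'=y_i\bar x_{i+1},\quad z_{i+1}=\frac{\bar y_{i+1}\bar x_{i+1}z_i}{w_i}.
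\end{equation}
\item $UU'=\bar U'\bar U_{2:n}$. Start with $z_1=\bar y_1x_1$, and set
$\bar x_i'=\bar x_i\bar y_i$, $\bar y_i'=1$ and
\begin{equation}\label{UU}
x_i'=z_i+\bar x_{i+1}y_i,\qquad
(y_{i+1}',z_{i+1})=
\begin{cases}
(x_{i+1}y_i/x_i',\ x_{i+1}\bar y_{i+1}z_i/x_i'),&x_i'\ne0,\\
(0,\ x_{i+1}\bar y_{i+1}),&x_i'=0.
\end{cases}
\end{equation}
\end{itemize}
The algorithm also passes a bidiagonal matrix through a diagonal one, and takes
the QR factorization of the inverse of a lower bidiagonal matrix. As shown in the
appendix, each of these operations consists of $O(n)$ steps of bounded size.

The algorithm first brings $A$ to its \emph{representation}
\begin{equation}\label{BD}
A=L_{n-1}\cdots L_1DU_1\cdots U_{n-1},
\end{equation}
where $D$ is diagonal and $L_j,U_j$ have nontrivial pairs only for
$j\le i\le n-1$. This is a word of $n^2$ cores. It then eliminates columns and
rows of the representation by the operations above and their transposes. On
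nonsingular square factors it is therefore a local bidiagonalization with $O(C)$
steps of bounded size.

\section{The volume method for local steps}\label{sec3}

In this section we attach to every word a number that changes little in a small
step. No assumption on signs or ranks is made.

A \emph{cut} divides a word into a prefix and a suffix, with products $P$ and
$Q$. Its \emph{cut matrices} $PJ_iQ$, $i=0,1,\dots$, form a path from $0$ to
$PQ$, and consecutive ones differ by a matrix of rank at most one. Every core
$E=I_p\oplus X\oplus I_q$ with $X\in\R^{a\times b}$ satisfies
\begin{equation}\label{comm}
J_iE=EJ_i\quad(0\le i\le p),\qquad
J_{i+a}E=EJ_{i+b}\quad(p\le i\le p+q).
\end{equation}
Let $P$ and $Q$ now be the products before and after $E$, and put
\[
Y_j^-=PJ_{p+j}EQ\quad(0\le j\le a),\qquad
Y_j^+=PEJ_{p+j}Q\quad(0\le j\le b).
\]
By \eqref{comm}, $Y_0^-=Y_0^+$ and $Y_a^-=Y_b^+$, and the paths of the two cuts
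next to $E$ agree outside these portions.

We assign to $E$ the formal oriented triangle $[Y_0^-,Y_1^-,Y_2^-]$ with sign $+$
if $a=2$, and the triangle $[Y_0^+,Y_1^+,Y_2^+]$ with sign $-$ if $b=2$. Let
$\Sigma(\W)$ be the sum of these signed triangles over all cores of a word $\W$.
As usual, $\partial[Y_0,Y_1,Y_2]=[Y_0,Y_1]+[Y_1,Y_2]-[Y_0,Y_2]$ and $[Y,Y]=0$.

\begin{lemma}\label{cycle}
If a step of size $s$ turns $\W$ into $\W'$, then $\Sigma(\W)-\Sigma(\W')$ has
zero boundary and is a sum of at most $2s$ signed triangles. Moreover, a string
$E_1\cdots E_tE_t^{-1}\cdots E_1^{-1}$, where $E_j^{-1}$ has the block structure
of $E_j$, contributes zero to $\Sigma$.
\end{lemma}

\begin{proof}
For all $a,b\in\{0,1,2\}$, the boundary of the triangles of $E$ is the path of
the cut before $E$ minus the path of the cut after $E$. Hence
$\partial\Sigma(\W)$ is the difference of the paths of the first and last cuts,
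which depends only on the product of $\W$.

A surviving core keeps its triangles unless it takes part in an interchange,
because the products before and after it do not change. In an interchange, the
projectors belonging to the block $X$ pass through the other core by the first
identity in \eqref{comm}. Those belonging to $X'$ pass through by the second. So
both cores keep their triangles in this case too. Only the $s$ cores counted in
the size contribute to the difference.

For the last claim, let $P$ be the product before $E_j$ and $Q$ the product after
$E_j^{-1}$. The cuts before $E_j$ and after $E_j^{-1}$ both have the matrices
$PJ_iQ$. The cuts after $E_j$ and before $E_j^{-1}$ both have the matrices
$PE_jJ_iE_j^{-1}Q$. The triangles of the two cores therefore cancel.
\end{proof}

We also need the triangles of a standard word. Let a bidiagonal factor of order
$n$ occur in a word, and let $Y_i$ and $Y_i'$ be the cut matrices just before and
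just after it. Its $j$th core commutes with $J_i$ whenever $i\ne j$. Its
contribution to $\Sigma$ is therefore
\begin{equation}\label{tri}
\begin{aligned}
&\textstyle\sum_{i=1}^{n-1}\big([Y_{i-1},Y_i,Y'_{i+1}]-[Y_{i-1},Y_i',Y'_{i+1}]\big)
&&\text{for an upper factor},\\
&\textstyle\sum_{i=1}^{n-1}\big([Y'_{i-1},Y_i,Y_{i+1}]-[Y'_{i-1},Y_i',Y_{i+1}]\big)
&&\text{for a lower factor}.
\end{aligned}
\end{equation}

Call a real function $f$ on a set of matrices of one size \emph{Lipschitz} if
\[
|f(Y)-f(Y')|\le\rank(Y-Y').
\]
Since $\rank(Y-Y')$ is a metric, McShane's formula
$Y\mapsto\inf_{Y'}\{f(Y')+\rank(Y-Y')\}$ extends $f$ to a Lipschitz function on
all matrices of that size \cite{McS}. A bound on $|f|$ can be kept by truncation.

Take three Lipschitz functions $f_1,f_2,f_3$ defined on all matrices of the size
of the product. Map each vertex $Y$ to $(f_1(Y),f_2(Y),f_3(Y))\in\R^3$, and each
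triangle to the affine triangle on the images of its vertices. The \emph{volume}
$\Phi(\W)$ is the integral of $z\,dx\wedge dy$ over the image of $\Sigma(\W)$.
Thus a triangle with vertices $(x_j,y_j,z_j)$ contributes its sign times
\begin{equation}\label{vol}
\frac{z_0+z_1+z_2}{3}\cdot
\frac{(x_1-x_0)(y_2-y_1)-(x_2-x_1)(y_1-y_0)}{2}.
\end{equation}
Two edge vectors of each triangle lie in $[-1,1]^3$. Its projection on any
coordinate plane therefore has area at most $1$.

\begin{lemma}\label{iso}
A step of size $s$ changes $\Phi$ by at most $s^{3/2}$.
\end{lemma}

\begin{proof}
By Lemma \ref{cycle}, the image of $\Sigma(\W)-\Sigma(\W')$ is a polyhedral cycle
in $\R^3$ with at most $2s$ triangles. Its winding number $g$ is defined almost
everywhere, takes integer values and has bounded support. By Stokes' theorem,
$\Phi(\W)-\Phi(\W')=\int g$.

Let $N_1(y,z)$ count the triangles met by the line through $(0,y,z)$ parallel to
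the first axis. Define $N_2(x,z)$ and $N_3(x,y)$ in the same way. Then
$\int N_j\le2s$. Along almost every such line, $g$ starts and ends at zero and
changes by one for each triangle crossed. Hence $|g|\le N_j/2$ for $j=1,2,3$. The
functional form of the Loomis--Whitney inequality states that
\[
\int_{\R^3}g_1(y,z)\,g_2(x,z)\,g_3(x,y)\le\|g_1\|_2\|g_2\|_2\|g_3\|_2 .
\]
Taking $g_j=(N_j/2)^{1/2}$ and using that $g$ is an integer, we obtain
\[
\int|g|\le\int|g|^{3/2}\le\prod_{j=1}^3\Big(\frac12\int N_j\Big)^{1/2}
\le s^{3/2}.\qedhere
\]
\end{proof}

\section{The lower bounds for local methods}\label{sec4}

In this section the input factors are nonsingular nonnegative bidiagonal matrices
of order $n$. We fix an interval $\{c+1,\dots,c+d\}\subseteq\{1,\dots,n\}$ with
$d\ge8$, and set
\[
\ell=\lfloor(d-2)/3\rfloor .
\]
A factor is called \emph{full} if its $d-1$ off-diagonal entries within this
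interval are positive. The main case is $c=0$ and $d=n$, with all factors full.
Section \ref{sec4.1} estimates the distances between cut matrices. Section
\ref{sec4.2} uses them to construct a large volume, and Section \ref{sec4.3}
shows that a bidiagonalization has to sweep it.

\subsection{The distances between cut matrices}\label{sec4.1}

\begin{lemma}\label{rk}
Let $X$ be a product of nonsingular nonnegative bidiagonal matrices, among which
are $u$ full upper and $v$ full lower factors. For $c\le i,j\le c+d$,
\[
\rank(J_iX-XJ_j)\ge\min\{i-c,\,c+d-j,\,u+i-j\}_+
+\min\{j-c,\,c+d-i,\,v+j-i\}_+ .
\]
\end{lemma}

\begin{proof}
Since $J_iX-XJ_j=J_iX(I-J_j)-(I-J_i)XJ_j$, its rank equals
\[
\rank X[1:i\,|\,j+1:n]+\rank X[i+1:n\,|\,1:j].
\]
Let $t$ be the first minimum, and suppose $t\ge1$. Put $\alpha=(i-t+1,\dots,i)$
and $e=(j-i+t)_+$. Then $e\le u$, both $\alpha$ and its translate $\alpha+e$ lie
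in the fixed interval, and all indices of $\alpha+e$ exceed $j$.

Expand $\det X[\alpha|\alpha+e]$ by the Cauchy--Binet formula. All terms are
nonnegative, since all minors of a nonnegative bidiagonal matrix are. Consider a
term in which the index set moves up by one at $e$ of the full upper factors and
stays fixed at all other factors. It is a product of positive superdiagonal and
diagonal entries. So the minor is positive, and the first rank is at least $t$.
Transposition gives the bound for the second rank.
\end{proof}

Consider the standard word $\W$ of a product $B_1\cdots B_N$ of such factors. Let
$\kappa_k$ be the number of full factors among the first $k$, and put
\[
Y_{k,i}=B_1\cdots B_k\,J_i\,B_{k+1}\cdots B_N,\qquad
\mathcal I=\{c+\ell,\dots,c+2\ell+2\}.
\]
We have $\rank Y_{k,i}=i$. For $k\le l$, the matrix $Y_{k,i}-Y_{l,j}$ has the
same rank as $J_iX-XJ_j$ with $X=B_{k+1}\cdots B_l$. If $i,j\in\mathcal I$, Lemma
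\ref{rk} bounds this rank below by
\[
\min\{\ell,u+i-j\}_++\min\{\ell,v+j-i\}_+\ge\min\{\ell,u+v\}.
\]
We have thus obtained
\begin{equation}\label{dist}
\rank(Y_{k,i}-Y_{l,j})\ge
\begin{cases}
|i-j|&\text{for all }i,j,\\
\min\{\ell,|\kappa_k-\kappa_l|\}&\text{for }i,j\in\mathcal I.
\end{cases}
\end{equation}

\subsection{The volume of a nonnegative bidiagonal product}\label{sec4.2}

Write $\kappa=t\ell+a$ with $t$ an integer and $0\le a\le\ell$, and write
$i=c+\ell+1+b$. Define
\[
\theta(\kappa,i)=(-1)^t\min\{a,\ \ell-a,\ b,\ \ell-b\}_+ .
\]
The graph of $\theta$ is a row of square pyramids pointing alternately up and
down. We have $|\theta|\le\ell/2$, and $\theta$ has Lipschitz constant $1$ for
the maximum norm on $\R^2$. We set
\begin{equation}\label{maps}
f_1(Y)=\rank Y,\qquad
f_2(Y_{k,i})=\operatorname{dist}(\kappa_k,2\ell\mathbb Z)\ \ (i\in\mathcal I),
\qquad f_3(Y_{k,i})=\theta(\kappa_k,i)\ \ (0\le i\le n).
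\end{equation}

These functions are well defined and Lipschitz on their domains. This is clear
for $f_1$. If $i,j\in\mathcal I$, the values of $f_2$, and those of $f_3$, at
$Y_{k,i}$ and $Y_{l,j}$ differ by at most
$\min\{\ell,\max\{|\kappa_k-\kappa_l|,|i-j|\}\}$, so \eqref{dist} applies. If
$j\notin\mathcal I$, then $\theta(\kappa_l,j)=0$ and
$|\theta(\kappa_k,i)|\le|i-j|$, so \eqref{dist} applies again.

\begin{lemma}\label{big}
For any Lipschitz extensions of \eqref{maps},
\[
\Phi(\W)\ge\Big\lfloor\frac{\kappa_N}{\ell}\Big\rfloor\frac{\ell^3-\ell}{6}.
\]
\end{lemma}

\begin{proof}
Consider the triangles \eqref{tri} of $B_k$. Put
$\theta_i=\theta(\kappa_{k-1},i)$ and $\theta_i'=\theta(\kappa_k,i)$, and let
\[
\epsilon=\operatorname{dist}(\kappa_k,2\ell\mathbb Z)
-\operatorname{dist}(\kappa_{k-1},2\ell\mathbb Z).
\]
Both $\theta_i$ and $\theta_i'$ vanish unless $c+\ell+2\le i\le c+2\ell$. A
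triangle on which $f_3$ is not identically zero therefore has all its indices in
$\mathcal I$. For such a triangle, the second fraction in \eqref{vol} is
$\epsilon/2$ if the triangle has sign $+$ in \eqref{tri}, and $-\epsilon/2$ if it
has sign $-$. Hence an upper factor contributes
\[
\frac\epsilon6\sum_{i=1}^{n-1}(2\theta_{i-1}+\theta_i+\theta_i'+2\theta'_{i+1})
=\frac\epsilon2\sum_i(\theta_i+\theta_i').
\]
For a lower factor $\theta_i$ and $\theta_i'$ change places, and the result is
the same.

If $B_k$ is not full, then $\epsilon=0$. If it is full and
$t\ell\le\kappa_{k-1}<(t+1)\ell$, then $\epsilon=(-1)^t$, and the contribution is
$\frac12\sum_i(|\theta_i|+|\theta_i'|)\ge0$. The $\ell$ full factors belonging to
one complete pyramid together contribute
\[
\sum_{a,b=0}^{\ell}\min\{a,\ell-a,b,\ell-b\}
=\sum_{j\ge1}(\ell-2j+1)_+^2=\frac{\ell^3-\ell}6 .\qedhere
\]
\end{proof}

This already shows that a long product is expensive to shorten.

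\begin{theorem}\label{short}
Let the factors in \eqref{prod} be nonsingular of order $n$, and let $K_0$ of
them be full. A local method that turns the standard word into any word of at
most $\nu$ cores has weight at least
\[
\lfloor K_0/\ell\rfloor(\ell^3-\ell)/6-\nu\ell .
\]
\end{theorem}

\begin{proof}
Extend \eqref{maps} with $|f_3|\le\ell/2$. By \eqref{vol}, the final word has
$|\Phi|\le2\nu\cdot\ell/2$. Now apply Lemmas \ref{iso} and \ref{big}.
\end{proof}

Take $d=n$, $K_0=K\ge20n$ and $\nu=n^2$. For large $n$, the theorem shows that
computing the representation \eqref{BD} of a positive product by a local method
requires weight $\Omega(rS)$. This matches the $O(rS)$ cost in
\cite[Section 3]{HX}.

\subsection{The overall lower bound}\label{sec4.3}

Theorem \ref{short} is not enough for bidiagonalization. The strings $\mathcal G$
and $\mathcal V$ may be long and may carry volume, and the bound is empty when
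$K$ is small. We deal with both points by passing to a high power of $AA^T$, in
which almost all orthogonal cores cancel.

\begin{theorem}\label{main}
Let $A=B_1\cdots B_K$ be a product of nonsingular nonnegative bidiagonal matrices
of order $n$. Suppose that $K_0\ge2$ of the factors are full on a common interval
of $d\ge8$ indices. Put $\ell=\lfloor(d-2)/3\rfloor$ and
\[
\Gamma=K_0(\ell^2-1)/6 .
\]
\begin{itemize}
\item[(a)] Every local bidiagonalization of $A$ has weight at least $\Gamma$.
\item[(b)] Suppose that at least two full factors are upper and at least two are
lower. Then weight at least $\Gamma$ is also needed to turn the standard word of
$A$ into a word $\mathcal X\mathcal L\,\mathcal U\mathcal X^{-1}$. Here
$\mathcal L$ and $\mathcal U$ are standard words of a lower and an upper
bidiagonal matrix, $\mathcal X$ is any string of invertible cores, and
$\mathcal X^{-1}$ lists their inverses in reverse order.
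\end{itemize}
\end{theorem}

\begin{proof}
In case (a), let $M=AA^T=B_1\cdots B_KB_K^T\cdots B_1^T$, let $\lambda=2$, and
let $\mathcal X=\mathcal G$. In case (b), let $M=A$ and $\lambda=1$. In both
cases $M$ is a bidiagonal product with $\lambda K_0$ full factors, at least two
of each kind.

Fix $m\ge1$, and let $\W$ be the standard word of $M^m$. Run the given method on
each copy of $A$, and in case (a) run its transpose on each copy of $A^T$. This
multiplies the weight by $\lambda m$ and produces
\[
\W'=(\mathcal X\mathcal T\mathcal X^{-1})^m,\qquad
\mathcal T=\mathcal B\mathcal V\mathcal V^{-1}\mathcal B^T\ \text{ in (a)},\qquad
\mathcal T=\mathcal L\,\mathcal U\ \text{ in (b)}.
\]
We distinguish the two words by the displacement rank
\[
\delta(Y)=\rank(M^\ell Y-YM^\ell),\qquad\text{for which}\qquad
|\delta(Y)-\delta(Y')|\le2\rank(Y-Y').
\]
\begin{itemize}
\item First, consider a cut of $\W'$ at either end of one of the bidiagonal
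factors in a copy of $\mathcal T$. Its matrices have the form
\[
Y=M^tXP\,J_i\,QX^{-1}M^{m-t-1},\qquad M=XPQX^{-1},
\]
where $QP$ is one of $BB^T$, $B^TB$, $LU$ and $UL$. Then
\[
M^\ell Y-YM^\ell=M^tXP\big((QP)^\ell J_i-J_i(QP)^\ell\big)QX^{-1}M^{m-t-1}.
\]
Since $QP$ is tridiagonal, each of the two off-diagonal blocks of $(QP)^\ell$
determined by $J_i$ has rank at most $\ell$. So $Y$ belongs to the set
$\mathcal Z=\{Y:\delta(Y)\le2\ell\}$.

\item Second, consider a cut matrix $Y_{k,i}$ of $\W$ with
$\theta(\kappa_k,i)\ne0$, so that $i=c+\ell+1+b$ with $0<b<\ell$. All factors of
$\W$ are nonsingular, and the same identity gives
$\delta(Y_{k,i})=\rank(J_i\tilde M^\ell-\tilde M^\ell J_i)$, where $\tilde M$ is
a cyclic rearrangement of the factors of $M$. The product $\tilde M^\ell$ has at
least $2\ell$ full factors of each kind. By Lemma \ref{rk} and $d\ge3\ell+2$,
\[
\delta(Y_{k,i})\ge2\min\{\ell+1+b,\ 2\ell+1-b,\ 2\ell\}
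\ge2\ell+2|\theta(\kappa_k,i)|.
\]
Hence $\rank(Y_{k,i}-Y)\ge|\theta(\kappa_k,i)|$ for all $Y\in\mathcal Z$. This
inequality is trivial when $\theta(\kappa_k,i)=0$.

\item Consequently, $f_3$ in \eqref{maps} stays Lipschitz when we also prescribe
$f_3=0$ on $\mathcal Z$. Extend $f_2$ and $f_3$ to all matrices, keeping
$|f_3|\le\ell/2$. By \eqref{tri}, the bidiagonal factors of $\W'$ have all their
vertices in $\mathcal Z$, so they contribute nothing to $\Phi(\W')$. By Lemma
\ref{cycle}, neither do the strings $\mathcal V\mathcal V^{-1}$ and
$\mathcal X^{-1}\mathcal X$. Only the first $\mathcal X$ and the last
$\mathcal X^{-1}$ remain. If $\mathcal X$ has $\nu$ cores, then
$|\Phi(\W')|\le2\nu\ell$.
\end{itemize}
Lemmas \ref{iso} and \ref{big} now give
\[
\lambda m\sum_ts_t^{3/2}\ \ge\ \Phi(\W)-\Phi(\W')\ \ge\
\Big\lfloor\frac{\lambda mK_0}{\ell}\Big\rfloor\frac{\ell^3-\ell}6-2\nu\ell .
\]
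The number $\nu$ does not depend on $m$. Dividing by $\lambda m$ and letting
$m\to\infty$ proves both statements.
\end{proof}

For positive factors the order of the bound is exact. The upper bound below for
$K<n$ is the usual chasing strategy for band matrices \cite{Sch}, carried out
with the operations of Section \ref{sec2.2}.

\begin{corollary}\label{tight}
Let $K\ge2$ and $n\ge8$, and let all factors in \eqref{prod} have order $n$ and
positive entries on both diagonals. A local bidiagonalization with steps of size
at most $s$ has $\Omega(rS/s^{3/2})$ steps, and their sizes add up to
$\Omega(rS/\sqrt s)$. There is one with $O(rS)$ steps of bounded size.
\end{corollary}

\begin{proof}
Here $rS=n^2K$. The lower bounds follow from Theorem \ref{main} with $d=n$ and
$K_0=K$. If $K\ge n$, then $C=O(rS)$ and the reduction of \cite{HX} gives the
upper bound.

Let $K<n$. Move the leftmost lower factor to the left end by \eqref{UL}, and
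replace it there by the upper bidiagonal factor of its QR factorization.
Repeating this makes all factors upper in $O(nK^2)$ steps.

Suppose that $k\ge2$ factors remain, and write the first as $U_{f:n}$. Pass it to
the right end by \eqref{UU}; each passage raises $f$ by one. Make it lower by
rotations from the right, return it to the left end by \eqref{UL}, and make it
upper again. These three operations preserve $f$. One round trip takes $O(nk)$
steps, and after $\lceil n/(k-1)\rceil$ of them the moving factor is the
identity. Thus one factor is removed in $O(n^2)$ steps, and the total is
$O(n^2K)$.
\end{proof}

Because steps may have any size, the phase argument of \cite{ITT} also gives a
bound on data movement. Suppose that a fast memory holds at most $\mathcal M$
cores, and that cores can be removed or created only there. Suppose also that the
whole word is kept, including the transforming cores.

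\begin{corollary}\label{io}
In this memory model, each reduction in Theorem \ref{main} moves at least
$\Gamma/\sqrt{27\mathcal M}-\mathcal M$ cores between slow and fast memory.
\end{corollary}

\begin{proof}
A run with $W$ transfers splits into at most $W/\mathcal M+1$ phases with at most
$\mathcal M$ transfers each. An old core removed in a phase was in fast memory at
its start or was loaded. A new core that outlives the phase is in fast memory at
its end or was stored. Each phase is therefore a step of size at most
$3\mathcal M$, and $(W/\mathcal M+1)(3\mathcal M)^{3/2}\ge\Gamma$.
\end{proof}

We close this section with two further cases.
\begin{itemize}
\item Let a totally positive matrix be given by \eqref{BD}, with all parameters
positive. The factors $L_j$ and $U_j$ with $j\le\lfloor n/3\rfloor$ are full on
$\{\lfloor n/3\rfloor,\dots,n\}$, so $\Gamma=\Omega(n^3)$. No local method with
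bounded steps can lower the cubic order of the singular value and eigenvalue
reductions in \cite{K05}.
\item Theorem \ref{main}(a) also holds for the bordered product
$I_{n_0,n}AI_{n,n_K}$ with $n_0,n_K\ge n$, which may be rectangular and
rank-deficient. We write rectangular identities as cores with empty blocks, and
the final matrix as $I_{n_0,n_K}B$ with $B$ square and bidiagonal. These cores
have no triangles. The matrices $M$ and $Y_{k,i}$ are only bordered by zeros, and
the matrices $QP$ are still tridiagonal. The proof is otherwise unchanged.
\end{itemize}

\section{An example attaining the error bound}\label{sec5}

In this section we show that the rounding errors of \cite[Algorithm 3]{HX} can
accumulate to the order allowed by its error bound. We use binary arithmetic with
$\tau$-bit significands, rounding to nearest, and no underflow or overflow. Thus
$\mu=2^{-\tau}$. The recurrences are evaluated in this working precision.

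Recall how the algorithm starts. It splits the product as $A_2A_1$ at the minimum
dimension. It builds the representation of the tall matrix $A_2$ from that of the
identity, absorbing the factors from right to left. A lower factor is merged into
the lower part by the transpose of \eqref{UU}. An upper factor passes through the
lower part by \eqref{UL}, then through the diagonal, and is merged into the upper
part by \eqref{UU}.

\begin{example}\label{ex}
Let $n=2k\ge4$, $r=n-1$ and $h\ge n$. Put $\xi=2^{-\lceil(\tau+1)/2\rceil}$ and
$\eta=2^{-\lfloor(\tau+1)/2\rfloor}$, so that $\xi\eta=\mu/2$. Define matrices of
order $n$ by
\[
N=\sum_{i\text{ odd}}e_ie_{i+1}^T,\qquad U=I+\eta N,\qquad
\Lambda_j={\bf bilow}(\{1,\xi\}_{i=j}^{n-1}),\qquad
\Lambda=\Lambda_{n-1}\cdots\Lambda_1 .
\]
Let $P\in\R^{n\times n}$ and $Q\in\R^{r\times n}$ be the upper bidiagonal
matrices whose nonzero entries are
\[
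P_{ii}=P_{i,i+1}=Q_{ii}=1\quad(i\text{ odd}),\qquad
Q_{i,i+1}=4\quad(i\text{ even}).
\]
We consider the two bidiagonal products
\[
A=P\,U^h\Lambda\,I_{n,r}\,Q,\qquad A'=P\,\Lambda U^h\,I_{n,r}\,Q,
\]
in which $U^h$ is given as $h$ factors and $\Lambda$ as $n-1$ factors. Each
product has $h+n+2\le3h$ factors. Hence $S\le3nh$ and
$C\le4nhr\le16hr^2/3$.
\end{example}

\begin{theorem}\label{err}
Fix $n$ and $h$ in Example \ref{ex}. For all sufficiently large $\tau$, both
products have rank $k$, and the algorithm of \cite{HX} returns the same singular
values for them. For at least one of the two products,
\[
\frac{|\hat\sigma_k-\sigma_k|}{\sigma_k}\ \ge\ \frac{hr^2\mu}{14}\ \ge\
\frac{C\mu}{75}.
\]
\end{theorem}

\begin{proof}
The minimum dimension occurs only once, so $A_1=Q$ for both inputs. After
$I_{n,r}$ is absorbed, the representation has diagonal part $I_{n,r}$, and its
other factors are identities. We follow the subsequent operations, assuming
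$h\le2^\tau$.
\begin{itemize}
\item The transpose of \eqref{UU} moves $\Lambda_j$ unchanged past an identity
factor. Applied to $\Lambda_{j+1}\Lambda_j$, it has $z_i=0$ for all $i$ and
returns the same two factors. All numbers involved are zero or powers of two. So
absorbing $\Lambda_1,\dots,\Lambda_{n-1}$ produces exactly the lower part
$\Lambda_{n-1}\cdots\Lambda_1$, and leaves the other parts alone.
\item When $U$ passes through $\Lambda_j$ or an identity, we have
$x_iy_i\in\{0,\mu/2\}$ in \eqref{UL}. Since $\mathrm{fl}(1+\mu/2)=1$, every
computed $w_i$ and $z_i$ equals $1$. Both factors come out unchanged.
\item Passing through $I_{n,r}$ truncates $U$ to order $r$. Then \eqref{UU}
merges the truncations of $I+\eta N$ and $I+j\eta N$ into that of
$I+(j+1)\eta N$. No rounding occurs, and the second output factor is the
identity.
\end{itemize}
For both inputs, the data stored just before $P$ is absorbed therefore form the
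same representation of $\Lambda U^hI_{n,r}$. The two runs coincide from then on.

It remains to compare the exact singular values. For $X\in\R^{n\times n}$, the
even rows and columns of $PXI_{n,r}Q$ vanish. Let $H(X)$ be the remaining
$k\times k$ matrix. If $X=\operatorname{diag}(d_i)$, then $H(X)$ is upper
bidiagonal, with diagonal entries $d_{2j-1}$ and superdiagonal entries $4d_{2j}$.
In particular $H(I)$ is nonsingular and unreduced, so its singular values are
simple. Thus $\varphi(X)=\log\sigma_k(H(X))$ is smooth near $I$.

In what follows, $O$-constants may depend on $n$ and $h$. Both $U^h\Lambda$ and
$\Lambda U^h$ equal $I+O(\mu^{1/2})$, which gives the claim on the ranks. We have
$U^h=I+h\eta N$ and $\Lambda=I+\xi\sum_i i\,e_{i+1}e_i^T+O(\xi^2)$. Hence
\[
U^h\Lambda-\Lambda U^h=\frac{h\mu}2\,\Delta+O(\mu^{3/2}),\qquad
\Delta=\operatorname{diag}(1,-1,3,-3,\dots,r,-r),
\]
and so
\begin{equation}\label{gap}
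\log\frac{\sigma_k(A)}{\sigma_k(A')}=\frac{h\mu}2\,\gamma+O(\mu^{3/2}),\qquad
\gamma=\frac{d}{dt}\varphi(I+t\Delta)\Big|_{t=0}.
\end{equation}

The inverse of $H(I+t\Delta)$ has a checkerboard sign pattern for small $t$. Thus
$\varphi(I+t\Delta)=-\log\|Z(t)\|_2$, where $Z(t)$ is the upper triangular matrix
with entries
\[
Z_{pq}(t)=4^{q-p}\,\frac{\prod_{j=p}^{q-1}(1-(2j-1)t)}{\prod_{j=p}^{q}(1+(2j-1)t)},
\qquad p\le q .
\]
At $t=0$ every entry has a nonpositive derivative, and the logarithmic derivative
of $Z_{1k}$ is $-(k-1)^2-k^2\le-r^2/2$. Write $Z=Z(0)=4^{k-1}(e_1e_k^T+R)$. Then
\[
\|R\|_F^2\le(16/15)^2-1<(2/5)^2,\qquad \|Z\|_2\ge4^{k-1}.
\]
Let $u,v\ge0$ be unit vectors with $u^TZv=\|Z\|_2$. It follows that
\[
u_1Z_{1k}v_k=\|Z\|_2-4^{k-1}u^TRv\ge\tfrac35\|Z\|_2,\qquad
\gamma=-\frac{u^TZ'(0)v}{\|Z\|_2}\ge\frac{3r^2}{10}.
\]

If one number approximates both $\sigma_k(A)$ and $\sigma_k(A')$ with relative
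error at most $\varepsilon<1$, then their ratio is at most
$(1+\varepsilon)/(1-\varepsilon)$. By \eqref{gap}, this forces
$\varepsilon\ge\frac3{40}hr^2\mu-O(\mu^{3/2})$. Since $3/40>1/14$, the first
inequality of the theorem holds for large $\tau$. The second follows from
$C\le16hr^2/3$.
\end{proof}

The two inputs become indistinguishable while the representation is being built.
A more accurate deflation or bidiagonal SVD afterwards cannot remove this error.
Theorem \ref{err} concerns the algorithm of \cite{HX} only, and does not exclude
smaller errors for other algorithms.

\appendix
\section{The passing-through operations as local steps}

\noindent\textbf{The operation \eqref{UL}.}
For $i<n$, let $Z_i$ be the core with block
$\left[\begin{smallmatrix}w_i&y_i\\x_i&1\end{smallmatrix}\right]$ in positions
$i,i+1$. Let $Z_n$ have the block $w_n=z_n$ in position $n$. Then
$U_{1:1}L_{1:1}=Z_1$ and $Z_n=\bar L_{n:n}\bar U_{n:n}$. From
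$z_{i+1}=\bar y_{i+1}\bar x_{i+1}-x_i'y_i'$, multiplying out gives
\[
U_{i+1:i+1}\,Z_i\,L_{i+1:i+1}=\bar L_{i:i}\,Z_{i+1}\,\bar U_{i:i},
\qquad 1\le i<n .
\]
After each such replacement, interchanges move $\bar L_{i:i}$ to the left past the
remaining cores of $U$, and $\bar U_{i:i}$ to the right past those of $L$.

\medskip\noindent\textbf{The operation \eqref{UU}.}
Interchanges turn $UU'$ into
\[
U_{n:n}\,(U_{n-1:n-1}U'_{n:n})\cdots(U_{1:1}U'_{2:2})\,U'_{1:1}.
\]
Now let $Z_i$ have the block
$\left[\begin{smallmatrix}\bar x_i&z_i/\bar y_i\\0&1\end{smallmatrix}\right]$ for
$i<n$, and let $Z_n$ have the block $\bar x_n$. Then $Z_1=U'_{1:1}$ and
$U_{n:n}Z_n=\bar U'_{n:n}$. In both cases of \eqref{UU} we have
$x_i'y'_{i+1}=x_{i+1}y_i$ and
$z_{i+1}=\bar y_{i+1}(x_{i+1}-\bar x_{i+1}y'_{i+1})$. These relations give
\[
U_{i:i}\,U'_{i+1:i+1}\,Z_i=Z_{i+1}\,\bar U'_{i:i}\,\bar U_{i+1:i+1},
\qquad 1\le i<n .
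\]
Interchanges then separate the two output factors.

\medskip\noindent\textbf{Diagonal factors and rotations.}
A diagonal matrix is a word of cores with $1\times1$ blocks. Each core of a
bidiagonal factor meets at most two of them, so passing through takes $O(n)$
bounded steps.

A nonsingular lower bidiagonal matrix is a word of lower triangular cores in
increasing positions, and its inverse is such a word in decreasing positions. In
either case, replace the leftmost $2\times2$ core by a rotation times an upper
triangular core. Invertible upper and lower triangular cores that share one index
can be exchanged by one replacement, which only rescales their entries. The upper
core then passes the remaining lower cores by interchanges. Repeating this gives
the QR factorization in $O(n)$ bounded steps.

\end{document}
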